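# d + 1 SAMPLES DECODE A VECTOR THROUGH RELU IN POLYNOMIAL TIME, AND d SAMPLES DO NOT

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We determine how many random samples of $y=\sum_{k=1}^d\mathrm{ReLU}(w[k]+x[k])$ are needed to decode a real vector $w$. The answer is $d+1$, and a polynomial-time algorithm attains it. With $d$ samples and a suitable smooth prior, the equations have exponentially many exact solutions and every estimator has constant relative error. This error persists with $d+1$ samples if one label carries exponentially small noise, so every decoder at the threshold needs exponentially accurate labels. Our decoder uses lattice reduction. It extends to correlated inputs and to bias-free ReLU networks of any depth with finite-precision weights, and it does not need to know the network. It also recovers every vector that has $d+1$ clean samples in an unlabeled mixture.

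## 1. INTRODUCTION

Oymak and Asif [1] asked how to recover a hidden embedding $w^\star\in\mathbb R^d$ from scores $y_i=\mathbf 1^T\mathrm{ReLU}(w^\star+x_i)$, where the $x_i$ are known random probes. The model describes a user who is scored against known items by a recommendation network. Their goal was an efficient decoder that uses as few samples as possible. They proved linear convergence of a centered gradient method that takes a fresh batch of order $d\log n$ samples at each step. Numerically, they observed recovery from about $2d$ samples.

We find the exact threshold. Our first result is that $d+1$ samples suffice in polynomial time. The vector $w^\star$ is real and need not have any arithmetic structure.

Our second result is a converse that does not follow from counting parameters. With $d$ samples the Jacobian at $w^\star$ is invertible, so $w^\star$ is locally unique. Nevertheless, there are $e^{\Omega(d)}$ solutions, and even approximate recovery is impossible. The best relative error thus falls from a constant to zero when a single sample is added, and that sample must be known to $\Omega(d)$ bits.

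Finally, the decoder works far outside the additive model. It handles an unknown bias-free network of any depth under any slightly smoothed input distribution. On each such instance it matches the best possible decoder, at the cost of one extra sample and a factor $n+1$ in the failure probability.

### 1.1. Related Work

Gradient methods and convex programs solve related random nonlinear systems with sample sizes that are optimal up to constants or logarithms [1–3]. Shifts of smooth shallow networks are recovered from queries in [4], and [5] studies the dynamics of bias-only training. We know of no earlier result that locates the exact threshold for the present model.

Lattice reduction [6] was applied to random subset sum in [7, 8], and our union bound over short vectors follows Frieze [8]. It recovers a *discrete* regression vector from one sample [9]. It also solves phase retrieval and periodic regression from $d+1$ samples [10, 11], and these are the closest algorithms to ours. There the real unknown is multiplied by a known matrix, so it can be eliminated before the lattice step. Here it is multiplied by the unknown activation matrix, and the lattice must find the elimination as well. Searching for integer vectors orthogonal to a hidden binary matrix is an idea of Nguyen and Stern [12].

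The converse adapts the interpolation method for random linear estimation [13–15], with a Poisson number of samples as in [16]. The new step is to show that the kink of the ReLU creates a strict entropy deficit, and to turn that deficit into a count of solutions.

## 2. PROBLEM STATEMENT

Let $\phi(a)=\max\{0,a\}$. The additive model is

$$y_i=f(x_i;w^\star),\qquad f(x;w)=\sum_{k=1}^d\phi(w[k]+x[k]),\qquad 1\le i\le n. \tag{1}$$

Let $\mathbf X$ be the $n\times d$ matrix of probes. The activation matrix $S(w)$ has entries $\mathbf 1\{x_i[k]+w[k]>0\}$. As in [1], put $\mathcal C_\Theta=[-\Theta,\Theta]^d$ and $\mathcal T(\Theta)=\mathbb P(X\ge\Theta)\,\mathbb P(X<-\Theta)$. In the *standard setting*, the entries of $\mathbf X$ are i.i.d. copies of a variable $X$ whose density is at most $B/2$, and $\mathcal T(\Theta)>0$. No moments are assumed.

More generally, let $y_i=F(x_i+w^\star)$, where $F$ is continuous and is affine on each of finitely many full-dimensional polyhedra covering $\mathbb R^d$. If $g_i$ and $\kappa_i$ are the slope and intercept of a piece containing $x_i+w^\star$, then

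$$y_i=g_i^Tx_i+g_i^Tw^\star+\kappa_i. \tag{2}$$

We say that $F$ has *height* $K\ge1$ if all slope entries and intercepts are integers of magnitude at most $K$. It is *bias-free* if all intercepts vanish. Model (1) is bias-free of height 1, and its slopes are the rows of $S(w^\star)$.

Any ReLU network with fixed-point weights has this form once its output is multiplied by a suitable power of two, and $\log K$ is polynomial in its description length. Skip connections and max-pooling are allowed. A network without biases gives a bias-free $F$.

Data of *accuracy* $b$ are integers $\tilde y_i$ and $\tilde x_i[k]$ that lie within 1 of $2^by_i$ and $2^bx_i[k]$. The errors may be adversarial.

### 2.1. Algorithm

Put $N=n(d+1)+1$ and $R=2^NN(nK)^n$. For $z=(\lambda,a_1,\dots,a_n,a_0)\in\mathbb Z^n\times(\mathbb Z^d)^n\times\mathbb Z$, define

$$\tilde e(z)=\sum_i\lambda_i\tilde y_i-\sum_ia_i^T\tilde x_i-2^ba_0 .$$

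The *lattice decoder* has four steps.

1. Compute an LLL-reduced basis of the lattice $\{(z,\tilde e(z)):z\in\mathbb Z^N\}$.
2. Keep the basis vectors of length at most $R$.
3. For each $i$ such that some kept vector has $\lambda_i\ne0$, set $\hat g_i=a_i/\lambda_i$.
4. Choose $d$ linearly independent $\hat g_i$ and solve $\hat g_i^T\hat w=2^{-b}(\tilde y_i-\hat g_i^T\tilde x_i)$.

The running time is polynomial in $\log K$ and the input length. The only information used about the network is the bound $K$. Throughout, we write

$$b_0=\lceil(2N+1)\log_2(5NKR)\rceil=\mathcal O\big(n^2d\,(d+\log nK)\big),\qquad \varepsilon=2^{b_0-b}.$$

The decoder *succeeds* if it finds every $g_i$ exactly and $\|\hat w-w^\star\|_\infty\le\varepsilon$. In that case $w^\star$ is the unique solution of a known linear system, so exact data give $w^\star$ exactly.

**Definition 2.1 (Diffuse inputs)** *A random vector $V$ is $B$-diffuse if $\mathbb P(|a^TV-t|\le s)\le Bs$ for all nonzero integer vectors $a$, all $t\in\mathbb R$ and all $s>0$.*

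A vector with independent entries whose densities are at most $B/2$ is $B$-diffuse. So is its sum with any independent vector. Since only $\log B$ affects the required accuracy, this covers arbitrary data after an exponentially small random perturbation.

## 3. MAIN RESULTS

**Theorem 3.1 ($d+1$ samples suffice)** *Consider model (1) in the standard setting with $n=d+1$. For every $w^\star\in\mathcal C_\Theta$, the lattice decoder succeeds with probability at least*
$$1-B\varepsilon-2(d+1)e^{-cd},$$
*where $c>0$ depends only on $\mathcal T(\Theta)$. Here $b_0=\mathcal O(d^4)$.*

**Theorem 3.2 ($d$ samples do not)** *In the standard setting, suppose that the density of $X$ is bounded below by a positive constant on some subinterval of $[-\Theta,\Theta]$. There are $c>0$ and a density $\mu$ on $[-\Theta,\Theta]$ such that the following hold when $w^\star\sim\mu^{\otimes d}$ is independent of the probes.*

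*(a) With probability $1-o(1)$, the equations $f(x_i;w)=y_i$, $i\le d$, have at least $e^{cd}$ solutions in $\mathcal C_\Theta$.*

*(b) For all large $d$, every estimator based on $d$ exact samples satisfies*
$$\mathbb E\|\hat w-w^\star\|_2^2\ge cd .$$
*This remains true if it also receives $m$ further samples, $1\le m\le cd$, whose labels carry independent Gaussian noise of standard deviation $2\Theta d\,e^{-cd/m}$.*

The hypothesis covers Gaussian probes of any variance. The case $m=1$ shows that every decoder at the threshold needs exponentially accurate labels, whatever its running time.

**Theorem 3.3 (Unknown networks of any depth)** *Let $F$ be bias-free of height $K$, let $\mathbf X$ be $B$-diffuse, and fix $w^\star\in\mathbb R^d$. Outside an event of probability $B\varepsilon$, the lattice decoder succeeds whenever $g_1,\dots,g_n$ span $\mathbb R^d$ after any one of them is removed.*

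*Suppose further that the probes are i.i.d. vectors and $w^\star$ is drawn independently from any density. Suppose some decoder recovers $w^\star$ from $n$ exact samples with failure probability $\delta$. It may know $F$ and use unlimited time. Then the lattice decoder fails with probability at most $(n+1)\delta+B\varepsilon$ on $n+1$ samples, and at most $2\delta+B\varepsilon$ on $2n$ samples.*

In the last statement, $B$ and $\varepsilon$ refer to the sample actually used.

**Theorem 3.4 (Unlabeled mixtures)** *In the standard setting, let each of $n$ samples follow (1) with one of several vectors in $\mathcal C_\Theta$, and add noise to a subset of the labels. The assignment and the subset are fixed but unknown. Suppose that the entries of the vectors and the noise variables are independent of each other and of the probes, with densities at most $B/2$. With probability at least $1-B\varepsilon-2n(d+1)e^{-cd}$, a polynomial-time algorithm outputs, to accuracy $\varepsilon$, exactly those vectors that have at least $d+1$ clean samples.*

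For comparison, recovering a *linear* model from $m$ samples planted among $n$ is conjectured to be hard when $d+1\le m\ll d^{3/4}n^{1/4}$ [17].

### 3.1. Approach

Any $d+1$ slopes satisfy an integer relation $\sum_i\lambda_ig_i=0$ of polynomial bit length. In the bias-free case, (2) then gives

$$\sum_i\lambda_iy_i=\sum_i(\lambda_ig_i)^Tx_i .$$

The unknown $w^\star$ has cancelled. What remains is an integer relation among observed numbers, and its coefficients reveal the slopes.

For the converse we compare two volumes. The Jacobian determinant says how much volume the map $w\mapsto y$ would cover if it were injective. An entropy bound shows that typical labels occupy exponentially less, so the map is exponentially many-to-one.

Besides textbook inequalities, we use the following results. Logarithms are natural unless marked. We write $\mathsf H$, $\mathsf h$ and $\mathsf I$ for entropy, differential entropy and mutual information.

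**(F1)** [6] An LLL-reduced basis $v_1,\dots,v_N$ of an integer lattice can be computed in polynomial time. It satisfies $\|v_j\|^2\le2^{k-1}\|v_k^*\|^2$ for $j\le k$, where $v_k^*$ are the Gram–Schmidt vectors. If $v_k$ is the last basis vector used by a lattice vector $v$, then $\|v\|\ge\|v_k^*\|$. Hence $v$ is an integer combination of basis vectors of length at most $2^{(N-1)/2}\|v\|$.

**(F2)** [18, Theorem 1.1] Let $S$ be $d\times d$ with independent Bernoulli entries whose means lie in $[p_0,1-p_0]$. Then $\mathbb P(\sigma_{\min}(S)\le t/\sqrt d)\le Ct+2e^{-cd}$ for all $t\ge0$, where $C,c>0$ depend only on $p_0>0$.

**(F3)** [19, Theorem 1.1] If $A$ is $d\times d$ with independent, uniformly bounded entries of mean 0 and variance 1, then $\log|\det A|=\frac d2\log(d/e)+o(d)$ with probability $1-o(1)$.

**(F4)** [20, 21] Let a bounded random element $\xi$ of a separable Hilbert space be observed as $\sqrt s\,\xi$ plus independent white noise, possibly along with side data. The derivative in $s$ of the mutual information is half the minimum mean squared error (MMSE) for $\xi$.

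**(F5)** [22] Let a smooth prior on an interval vanish at the endpoints and have Fisher information $\mathcal J$. If the experiment has Fisher information $1/\tau$, every estimator has mean squared error at least $1/(\mathcal J+1/\tau)$.

## 4. PROOFS

### 4.1. Analysis of the Decoder

We prove one lemma for a model that contains (2).

**Lemma 4.1 (Short relations)** *Suppose $y_i=g_i^Tx_i+u_i^T\theta+\kappa_i$, where $\theta\in\mathbb R^r$ and $r<N$. Suppose that $g_i,u_i,\kappa_i$ have integer entries of magnitude at most $K$. They may depend on $(\mathbf X,\theta)$ in any way. Let $\mathcal N=\{\lambda\in\mathbb R^n:\sum_i\lambda_iu_i=0\}$.*

*(i) The span of the $\lambda$-parts of the kept vectors contains $\mathcal N$.*

*(ii) If $\theta$ is fixed and $\mathbf X$ is $B$-diffuse, then with probability at least $1-B\varepsilon$ every kept vector satisfies $a_i=\lambda_ig_i$ for all $i$.*

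*(iii) If $(\mathbf X,\theta)$ is $B$-diffuse, then with the same probability every kept vector satisfies these identities and also $\lambda\in\mathcal N$.*

*Proof.* Put $e(z)=\sum_i\lambda_iy_i-\sum_ia_i^Tx_i-a_0$. Then $|\tilde e(z)-2^be(z)|\le\|z\|_1$, and

$$e(z)=\sum_i(\lambda_ig_i-a_i)^Tx_i+\Big(\sum_i\lambda_iu_i\Big)^T\theta+\Big(\sum_i\lambda_i\kappa_i-a_0\Big). \tag{3}$$

By Cramer's rule, $\mathcal N$ is spanned by integer vectors whose entries are, up to sign, minors of order less than $n$ of the matrix $(u_i)$, or zero. These entries have magnitude at most $(n-1)!\,K^{n-1}$. For such a $\lambda$, take $a_i=\lambda_ig_i$ and $a_0=\sum_i\lambda_i\kappa_i$. Then $e(z)=0$ and $\|z\|_\infty\le(nK)^n$, so the lattice vector has length at most $2N(nK)^n$. By (F1), it is a combination of kept vectors. This proves (i).

Conversely, every kept vector satisfies
$$|e(z)|\le2^{-b}(R+\sqrt N R)\le 2^{-b}NR .$$
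The right side of (3) is an affine form in $(\mathbf X,\theta)$. It has at most $2N$ coefficients, all integers of magnitude at most $2nKR$. It therefore belongs to a deterministic family of at most $(5nKR)^{2N}$ forms.

In case (ii), each fixed form with nonzero $\mathbf X$-part has magnitude at most $2^{-b}NR$ with probability at most $B2^{-b}NR$. The union of these events has probability at most $B\varepsilon$. Outside it, the $\mathbf X$-part of (3) vanishes for every kept vector. In case (iii), take the union over all forms with nonzero $(\mathbf X,\theta)$-part. ∎

**Proof of Theorem 3.3.** Apply Lemma 4.1 with $u_i=g_i$ and $\theta=w^\star$. Under the spanning condition, each $g_i$ is a combination of the others. Hence some element of $\mathcal N$, and so some kept vector, has $\lambda_i\ne0$. Part (ii) gives $\hat g_i=g_i$. The matrix in Step 4 has a nonzero integer determinant, so Cramer's rule gives
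$$\|\hat w-w^\star\|_\infty\le d!\,K^{d-1}(1+dK)2^{-b}\le\varepsilon .$$

For the comparison, fix $n$ probes. The map $w\mapsto(y_i)$ is affine on each of finitely many polyhedra. Consider one on which it has rank less than $d$. The set where a given decoder succeeds meets each line in a kernel direction at most once, so it has measure zero. It follows that
$$\mathbb P(\operatorname{rank}(g_1,\dots,g_n)<d)\le\delta .$$
With $n+1$ samples, take a union bound over the removed sample. With $2n$ samples, it is enough that both halves span. ∎

**Proof of Theorem 3.1.** The entries of $S(w^\star)$ are independent Bernoulli variables with means in $[\mathcal T(\Theta),1-\mathcal T(\Theta)]$. By (F2) with $t=0$, each of its $d+1$ maximal minors vanishes with probability at most $2e^{-cd}$. Now apply Theorem 3.3. ∎

**Proof of Theorem 3.4.** Let $\theta$ list all the vectors and noise variables, so that $r\le n(d+1)$. By Lemma 4.1(i) and (iii), the kept vectors give $\mathcal N$ exactly, together with the slope of every sample in its support. A noisy sample has its own coordinate of $\theta$, so it takes part in no relation. Thus $\mathcal N$ is the direct sum, over the vectors, of the spaces of relations among their clean activation rows.

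By (F2) and a union bound, two statements hold outside an event of probability $2n(d+1)e^{-cd}$. A vector with at most $d$ clean samples has independent clean rows. For any other vector, its first $d$ clean rows together with any later one form a minimal dependent set.

Compute the orthogonal projector $\Pi$ onto $\mathcal N$, and join $i\ne j$ when $\Pi_{ij}\ne0$. By the direct sum structure, edges only join clean samples of the same vector, and only if it has more than $d$ of them. Restriction to a connected component commutes with $\Pi$ and so preserves $\mathcal N$. Hence each minimal dependent set lies in one component. The components of size greater than one are therefore exactly the clean sample sets of the required vectors. Apply Step 4 to each. ∎

**Deep networks at $n=d+1$.** Let $F=\Psi+a\,\mathbf 1^T\phi$. Here $\Psi$ is any bias-free network of finite height, and the skip weight $a$ is uniform on $\{1,\dots,M\}$. Each maximal minor of the slope matrix is a polynomial in $a$ of degree at most $d$. Its coefficient of $a^d$ is the corresponding minor of $S(w^\star)$. In the setting of Theorem 3.1, decoding from $d+1$ samples therefore fails with probability at most $B\varepsilon+(d+1)(2e^{-cd}+d/M)$.

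**Networks with biases.** Lemma 4.1 still gives the slopes. If $F$ is a known input-convex network [23], then $\kappa_i=\min_z(F(z)-g_i^Tz)$ is the value of a linear program. Subtracting it in Step 4 extends Theorem 3.3 to this case.

Some restriction on biases is needed. Encode truth values by 0 and 4, and write a literal as a pair $(k,t)$ with $t\in\{0,4\}$. Given a uniquely satisfiable CNF formula, put
$$F(z)=\sum_k\min(|z_k|,|z_k-4|)+\sum_{\text{clauses }C}\ \min_{(k,t)\in C}\phi(|z_k-t|-1).$$
The satisfying assignment $w^\star$ is the only zero of $F$, so the function $x\mapsto F(x+w^\star)$ determines it. For uniform probes in $[-1,1]^d$, the slopes are random sign vectors. The labels equal $\|x\|_1$ and can be generated without knowing $w^\star$. An efficient decoder for all such networks would thus give NP = RP [24].

### 4.2. Proof of the Converse

Now $n=d$, and we write $W=w^\star$. Constants $C$ depend only on $\Theta$ and the law of $X$. Choose a dyadic interval $I\subset[-\Theta,\Theta]$ on which $p(t)=\mathbb P(X+t>0)$ stays away from 0 and 1 and satisfies, for some $\alpha>0$,
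$$\alpha(t-s)\le p(t)-p(s)\le C(t-s)\qquad(s\le t).$$

In the Hilbert space of centered square-integrable functions of $X$, consider the curve
$$\Phi_t(x)=\phi(x+t)-\phi(x)-\mathbb E[\phi(X+t)-\phi(X)],\qquad t\in I .$$
These functions are bounded by $2\Theta$. The curve is continuously differentiable, with $\Phi_t'=\mathbf 1\{x+t>0\}-p(t)$ and speed $v(t)=\sqrt{p(t)(1-p(t))}\le\frac12$.

Let $\ell:I\to[0,\Lambda]$ be arc length. Define
$$\rho(u)=\tfrac2\Lambda\sin^2(\pi u/\Lambda),\qquad \mu(t)=v(t)\,\rho(\ell(t)).$$
Under the prior $\mu$, the variable $\ell(W_k)$ has density $\rho$. Let $h_0$ and $\mathcal J$ be the differential entropy and Fisher information of $\rho$. Both are finite.

**One coordinate.** Let $i(\tau)$ be the mutual information between $W_1$ and an observation of $\Phi_{W_1}/\sqrt\tau$ in white noise. If the curve were straight, the left side below would be at least $h_0$.

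**Lemma 4.2 (Entropy deficit)** *There are $\tau,\gamma>0$ with $i(\tau)+\frac12\log(2\pi e\tau)\le h_0-\gamma$.*

*Proof.* For $s\le t$ we have $\langle\Phi_s',\Phi_t'\rangle=p(s)(1-p(t))$. Hence
$$\frac{\langle\Phi_s',\Phi_t'\rangle}{v(s)v(t)}\le\sqrt{\frac{p(s)}{p(t)}}\le1-\frac{p(t)-p(s)}2\le1-\alpha(\ell(t)-\ell(s)).$$
Integrating in both arc length variables gives
$$\|\Phi_t-\Phi_s\|^2\le\Delta^2-\alpha\Delta^3/3,\qquad \Delta=|\ell(t)-\ell(s)|. \tag{4}$$

For $\eta\in[0,1]$, observe both $\sqrt{(1-\eta)/\tau}\,\ell(W_1)$ and $\sqrt{\eta/\tau}\,\Phi_{W_1}$ in independent white noise. Let $i_\eta$ be the mutual information with $W_1$. Let $W_1'$ be a conditionally independent draw from the posterior, and put $\Delta=|\ell(W_1)-\ell(W_1')|$.

The Fisher information for $\ell(W_1)$ is $1/\tau$ for every $\eta$. If $\tau\mathcal J\le1$, then (F5) gives $\mathbb E\Delta^2\ge2/(\mathcal J+1/\tau)\ge\tau$. By (F4), (4) and Jensen's inequality,
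$$\frac{di_\eta}{d\eta}=\frac1{4\tau}\mathbb E\big[\|\Phi_{W_1}-\Phi_{W_1'}\|^2-\Delta^2\big]\le-\frac{\alpha}{12\tau}\mathbb E\Delta^3\le-\frac{\alpha\sqrt\tau}{12}.$$
De Bruijn's identity gives $i_0+\frac12\log(2\pi e\tau)\le h_0+\tau\mathcal J/2$, because convolution does not increase Fisher information. Since $i_1=i(\tau)$, we may take $\gamma=\alpha\sqrt\tau/12-\tau\mathcal J/2$. This is positive for small $\tau$. ∎

**All coordinates.** Fix these $\tau$ and $\gamma$, and put $h_1=h_0-\frac12$. Define the normalized label map
$$\bar y(w)=d^{-1/2}\big(f(x_i;w)-f(x_i;0)\big)_{i\le d}.$$

**Lemma 4.3 (Typical labels have small volume)** *There is a set $T\subset\mathbb R^d$, depending only on $\mathbf X$ and on auxiliary noise independent of $(\mathbf X,W)$, such that $\operatorname{vol}(T)\le e^{d(h_1-\gamma/2)}$ for large $d$ and $\mathbb P(\bar y(W)\in T)\to1$.*

*Proof.* Let $\sigma^2=\gamma\tau/2$, let $Z_i$ be independent standard Gaussians, and put
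$$V_i=d^{-1/2}\sum_k\Phi_{W_k}(x_i[k])+\sigma Z_i,\qquad V=(V_1,\dots,V_d).$$

*Step 1: the entropy of $V$.* Suppose we observe $m$ pairs $(x_i,V_i)$ and also each $\sqrt s\,\Phi_{W_k}$ in white noise. Let $\mathcal I(m,s)$ be the mutual information with $W$, and let $\hat\Phi_k$ be the posterior mean of $\Phi_{W_k}$. Put $\mathcal E=\frac1d\sum_k\mathbb E\|\Phi_{W_k}-\hat\Phi_k\|^2$. By (F4), $\partial_s\mathcal I=d\,\mathcal E/2$.

The coordinates of a new probe are independent, and all the functions involved are centered. Therefore $d^{-1/2}\sum_k\hat\Phi_k(x_{m+1}[k])$ predicts $V_{m+1}$ with mean squared error $\sigma^2+\mathcal E$. The Gaussian entropy bound and the inequality $\log t\le\log\tau+t/\tau-1$ give
$$0\le\mathcal I(m+1,s)-\mathcal I(m,s)\le\frac12\log\frac{\sigma^2+\mathcal E}{\sigma^2}\le\chi+\frac{\partial_s\mathcal I(m,s)}{d\tau}, \tag{5}$$
where $\chi=\frac12\big(\log(\tau/\sigma^2)+\sigma^2/\tau-1\big)$.

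For $t\in[0,1]$, let $M_t$ be Poisson with mean $td$, and put $s_t=(1-t)/\tau$. By (5),
$$\frac{d}{dt}\mathbb E\,\mathcal I(M_t,s_t)=d\,\mathbb E\big[\mathcal I(M_t+1,s_t)-\mathcal I(M_t,s_t)\big]-\frac1\tau\mathbb E\,\partial_s\mathcal I(M_t,s_t)\le d\chi .$$
Thus $\mathbb E\,\mathcal I(M_1,0)\le d(i(\tau)+\chi)$. The increments in (5) are at most $C$, so replacing $M_1$ by $d$ costs $\mathcal O(\sqrt d)$. Lemma 4.2 now yields
$$\mathsf h(V\mid\mathbf X)=\mathcal I(d,0)+\tfrac d2\log(2\pi e\sigma^2)\le d(h_1-3\gamma/4)+\mathcal O(\sqrt d). \tag{6}$$

*Step 2: concentration.* Write $P$ for conditional densities and put $L=-\log P(V\mid\mathbf X)$, whose mean is $\mathsf h(V\mid\mathbf X)$. This is a function of the $2d$ independent variables $(x_i,Z_i)$ and $W_k$. For each variable, we give a function that does not involve it and is within $C$ of $L$ in mean square. The Efron–Stein inequality then gives $\operatorname{Var}L\le Cd$.

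For $(x_i,Z_i)$, use $-\log P(V_{-i}\mid\mathbf X)$. The difference is $D=-\log P(V_i\mid V_{-i},\mathbf X)$. It satisfies
$$D\ge\log(\sqrt{2\pi}\sigma),\qquad \mathbb Ee^{D-|V_i|}=\int e^{-|t|}dt=2 .$$
Since $\mathbb EV_i^2\le C$, we get $\mathbb ED^2\le C$.

For $W_k$, use $-\log P(V\mid\mathbf X,W_k)$. Let $\psi_k(t)=d^{-1/2}(\Phi_t(x_i[k]))_{i\le d}$, which has norm at most $2\Theta$. Given $\mathbf X$, this conditional density is a fixed function of $V-\psi_k(W_k)$, which does not involve $W_k$. The difference is
$$D=\log\frac{P(V\mid\mathbf X,W_k)}{P(V\mid\mathbf X)},$$
and $\mathbb Ee^{-D}=1$. Both densities are Gaussian mixtures, so joint convexity of $(a,a')\mapsto a^2/a'$ gives
$$\mathbb Ee^{D}\le\sup_{\mathbf X,t,t'}\exp\big(\|\psi_k(t)-\psi_k(t')\|^2/\sigma^2\big)\le C .$$
Again $\mathbb ED^2\le C$.

By (6) and Chebyshev's inequality, with probability $1-o(1)$ the vector $V$ lies in
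$$T_0=\{z:P(z\mid\mathbf X)\ge e^{-d(h_1-2\gamma/3)}\}.$$
This set has volume at most $e^{d(h_1-2\gamma/3)}$.

*Step 3: restoring the mean and removing the noise.* We have $\bar y(W)+\sigma Z=V+\omega\mathbf 1/\sqrt d$, where $\omega$ depends only on $W$ and $|\omega|\le\Theta d$. Round $\omega$ to a multiple $\bar\omega$ of $1/d$. Given $(\mathbf X,W)$, the Gaussian vectors $\bar y(W)+\sigma Z-\bar\omega\mathbf 1/\sqrt d$ and $V$ have laws within total variation distance $1/(\sigma d)$. So we may take $T$ to be the union of the sets $T_0+\bar\omega\mathbf 1/\sqrt d-\sigma Z$ over the $\mathcal O(d^2)$ possible values of $\bar\omega$. ∎

**Lemma 4.4 (No short list)** *Let $\mathcal L(\mathbf X,y)$ be any measurable list of at most $e^{\gamma d/8}$ vectors. Then $\mathbb P(W\in\mathcal L)=o(1)$, uniformly over the choice of $\mathcal L$.*

*Proof.* Condition on $W$, and let $A'$ be $S(W)$ with column $k$ divided by $v(W_k)$. Then $A'$ is a rank-one perturbation of a matrix $A$ covered by (F3). Interlacing of singular values gives
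$$|\det A'|\ge\sigma_{\min}(A')\,|\det A|/\|A\| .$$
Here $\|A\|\le Cd$, and (F2) gives $\sigma_{\min}(A')\ge1/d$ with probability $1-o(1)$. By (F3) and the law of large numbers, with probability $1-o(1)$,
$$\log\frac{|\det(S(W)/\sqrt d)|}{\prod_k\mu(W_k)}\ge-\sum_k\log\rho(\ell(W_k))-\frac d2-o(d)\ge d(h_1-\gamma/4). \tag{7}$$

Now fix $\mathbf X$ and the auxiliary noise. Let $G$ be the set of $w\in I^d$ that satisfy the final bound in (7), have $\bar y(w)\in T$, and belong to the list produced from their own labels. On $G$, the map $\bar y$ is at most $e^{\gamma d/8}$-to-one. Its Jacobian is $S(w)/\sqrt d$ almost everywhere. The area formula gives
$$\mu^{\otimes d}(G)\le e^{-d(h_1-\gamma/4)}\int_G|\det(S(w)/\sqrt d)|\,dw\le e^{-d(h_1-\gamma/4)}e^{\gamma d/8}\operatorname{vol}(T)\le e^{-\gamma d/8}.$$
Together with (7) and Lemma 4.3, this proves the claim. ∎

**From exact to approximate recovery.** We next show that a coarse estimate of $W$ can be refined with little further information. Let $q_j$ be $W$ rounded down to multiples of $2^{-j}$, and put $j^*=\lceil3\log_2d\rceil$.

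**Lemma 4.5 (Refinement is cheap)** *For every sufficiently large fixed $j$,*
$$\mathsf H(q_{j^*}\mid q_j,\mathbf X,y)\le C2^{-j/12}d+o(d).$$

*Proof.* Consider one level $j<j^*$, large enough that $q_j\in I^d$. Put $r=2^{-j}$ and $m=\lceil\sqrt r\,d+\sqrt d\rceil$. Let $q$ agree with $q_{2j}$ in its first $m$ coordinates and with $q_j$ in the others. Then $\mathsf H(q\mid q_j)\le mj$.

Put $\delta=W-q$, and let $S'$ consist of the last $d-m$ columns of $S(q)$. Condition on $W$ and $S'$. The entries of $\mathbf X$ remain independent. For $k>m$, consider the remainder
$$\phi(x_i[k]+W_k)-\phi(x_i[k]+q[k])-S'_{ik}\delta_k .$$
It vanishes if $S'_{ik}=1$. Otherwise it lies in $[0,r]$ and is nonzero with conditional probability at most $Cr$. Its conditional mean is therefore $\beta_k(1-S'_{ik})$ with $0\le\beta_k\le Cr^2$, and its conditional variance is at most $Cr^3$. For $k\le m$, the difference of the two ReLUs lies in $[0,r^2]$, and its mean does not depend on $i$. Hence
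$$\big(y_i-f(x_i;q)\big)_{i\le d}=S'(\delta_k-\beta_k)_{k>m}+\beta_0\mathbf 1+\xi \tag{8}$$
for some scalar $\beta_0$. The entries of $\xi$ are conditionally independent and centered, with variance at most $Cdr^3$.

Fix $k>m$. Let $\Pi$ project onto the orthogonal complement of $\mathbf 1$ and the other columns of $S'$, and let $\zeta$ be the projection of column $k$. The rank of $\Pi$ is at least $m$. Given $W$ and the other columns, $\|\zeta\|^2$ has mean $v(q[k])^2\operatorname{rank}\Pi$ and variance at most $C\operatorname{rank}\Pi$. So $\|\zeta\|^2\ge m/C$ except with probability $C/m\le Cd^{-1/2}$.

On this event, the inner product of the left side of (8) with $\zeta/\|\zeta\|^2$ is an estimate of $\delta_k$ that is computable from $(\mathbf X,y,q)$. Its conditional mean squared error is at most
$$Cr^4+Cdr^3/m\le Cr^{5/2}.$$
The error thus exceeds $r^{7/6}$ with probability at most $Cr^{1/6}$. Since $\mu$ is bounded, $W_k$ lies within $r^{7/6}$ of the midpoint of its dyadic cell with probability at most $Cr^{1/6}$. The next binary digit of $W_k$ can therefore be predicted with error probability at most $C(r^{1/6}+d^{-1/2})$.

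The binary entropy of $t$ is at most $2\sqrt t$. Summing over $k$ and adding the cost $mj$ gives
$$\mathsf H(q_{j+1}\mid q_j,\mathbf X,y)\le Cd\,(2^{-j/12}+d^{-1/4}).$$
Summing over the $\mathcal O(\log d)$ levels finishes the proof. ∎

**Proof of Theorem 3.2.** We take $c\le\gamma/8$. For (a), let $\mathcal L$ be the set of solutions in $\mathcal C_\Theta$ if there are at most $e^{\gamma d/8}$ of them, and let it be empty otherwise. Since $W$ is always a solution, Lemma 4.4 gives the claim.

For (b), note that $|y_i-f(x_i;0)|\le\Theta d$. Given $(\mathbf X,y)$, the $m$ further samples therefore carry at most
$$\tfrac m2\log\big(1+\tfrac14e^{2cd/m}\big)\le cd$$
nats of information about $W$.

Suppose that $\mathbb E\|\hat w-W\|^2<cd$. Fix $j$ so that the bound in Lemma 4.5 is at most $\gamma d/40+o(d)$. Rounding $\hat w[k]$ gives the wrong cell at level $j$ only if $|\hat w[k]-W_k|>c^{1/3}$ or $W_k$ is within $c^{1/3}$ of a grid point. Averaged over $k$, this has probability at most $C2^jc^{1/3}$. By Fano's inequality, we can choose $c$ so small that
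$$\mathsf H(q_j\mid\mathbf X,y)\le cd+\mathsf H(q_j\mid\hat w)\le\gamma d/40 .$$
Then $\mathsf H(q_{j^*}\mid\mathbf X,y)\le\gamma d/16$ for large $d$.

By Markov's inequality, with probability at least $1/2$ the true value of $q_{j^*}$ has conditional probability at least $e^{-\gamma d/8}$. At most $e^{\gamma d/8}$ values $q$ have this property. For each one with $S(q)$ invertible, solve (2) using the rows of $S(q)$ as slopes and $\kappa_i=0$, and put the solution in a list.

With probability $1-o(1)$, the matrix $S(W)$ is invertible. It also equals $S(q_{j^*})$ with probability $1-o(1)$, because each of the $d^2$ entries differs with probability at most $Cd^{-3}$. The list thus contains $W$ with probability at least $1/2-o(1)$. For large $d$ this contradicts Lemma 4.4. ∎

## 5. CONCLUSIONS

Exact decoding in the additive ReLU model has the same threshold, $d+1$ samples, for efficient and for unrestricted algorithms. One sample below it, there are exponentially many solutions and the relative error is constant. The same decoder applies to unknown deep networks and to unlabeled mixtures.

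Two questions remain. The decoder uses $\mathcal O(d^4)$ bits of accuracy at the threshold, whereas our lower bound is $\Omega(d)$. Also, the lower bound does not rule out noise-tolerant decoding from $(1+\eta)d$ samples for fixed $\eta>0$. We do not know the smallest ratio $n/d$ at which this can be done efficiently.
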